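\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}
\setlength{\parsep}{0pt}\setlength{\leftmargin}{+\parindent}
\setlength{\itemindent}{-\parindent}}}{\end{list}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{Selecting the best system with Gaussian procedures\\ under a second moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider selecting the population with the largest mean from independent samples. The sharpest procedures for this task assume Gaussian populations, while without any restriction on the tails no procedure can control the probability of false selection. We show that a known bound $EX^2\le v$ is enough to make every Gaussian procedure available. A simple algorithm turns samples of $X$ into an infinite sequence whose law is at most a constant multiple of the law of iid $\cN(EX,v)$ variables, on every event, however rare. In the long run it uses $1+\eta$ samples per output in expectation, for any chosen $\eta>0$. If $Ef(|X|)\le c$ for a known $c$ and a known $f$ with $f(x)/x^2\to\infty$, the constant can also be taken to be $1+\eta$. Every policy for Gaussian populations of variance $v$ then keeps its false selection probability and its expected sample size within a factor $1+\eta$, apart from an additive number of samples that does not depend on the policy, the means or the confidence level. For classes defined by a bound on a convex increasing moment, we show that both growth conditions are necessary for such a conversion, and that exactly Gaussian output requires infinitely many samples in expectation.
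\end{abstract}

\section{Introduction}

Let $(X(i): i\le d)$ be $d$ populations with unknown distributions, from each of which we can generate independent identically distributed (iid) samples. We wish to identify the one with the largest mean, using few samples and keeping the probability of false selection $P(FS)$ below a given $\delta$.

Glynn and Juneja (2015) showed that this cannot be done with finite expected effort when the right tails of the populations are unrestricted. They also showed that $O(\log(1/\delta))$ samples suffice once a bound on a suitable convex moment is known. Yet much of what is known about the problem, including procedures that are sharp at a given $\delta$, concerns Gaussian populations. Simulation output is seldom Gaussian. It is customary to batch it and appeal to the central limit theorem, which says little about events of small probability $\delta$.

This raises the question of what must be known about the tails before the populations may be treated as Gaussian, by every procedure and at every $\delta$ at once. We answer it for the moment classes of Glynn and Juneja. We construct an algorithm that sits between the simulator and the selection procedure. Under a known second moment bound, its output differs from an iid Gaussian sequence with the true mean by a bounded likelihood ratio, over the entire infinite horizon. Slightly more than a second moment brings the ratio arbitrarily close to one. We show that neither condition can be weakened.

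\subsection{Brief literature review}

\subsubsection{Simulation}

The indifference-zone procedures of Bechhofer (1954), Paulson (1964), Kim and Nelson (2001) and Frazier (2014) carry finite-sample guarantees for Gaussian populations. For other populations, Kim and Nelson (2006) prove validity in the limit where the indifference zone shrinks and $\delta$ is fixed.

\subsubsection{Stochastic multi-armed bandits}

Garivier and Kaufmann (2016) found the optimal sample size as $\delta\to0$ for exponential families. Agrawal, Juneja and Glynn (2020) did so under moment bounds, and Degenne and Serr\'e (2026) for arbitrary dominated models. These results identify the coefficient of $\log(1/\delta)$ at a fixed instance. For Gaussian arms, finer bounds at fixed $\delta$ are now available (Aronow, Kallus and Lopatto 2026; Yao, Zhao and Zhou 2026).

Heavy tails are usually handled by inserting a robust mean estimator into one particular algorithm and redoing its analysis (Bubeck, Cesa-Bianchi and Lugosi 2013; for the estimators see Catoni 2012 and Devroye et al.\ 2016). Cho and Kallus (2026) attain Gaussian sample sizes for bounded outcomes under an error guarantee that is asymptotic in a burn-in time. Martinez-Taboada and Ramdas (2026) obtain Gaussian efficiency in testing a bounded mean.

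\subsubsection{Gaussian approximation and conversion of samples}

The strong approximations of Strassen (1964) and Koml\'os, Major and Tusn\'ady (1976) couple a random walk with a Brownian motion, but the coupling depends on the unknown distribution. Relative error bounds for self-normalized sums (Jing, Shao and Wang 2003) cover moderate deviations. The central limit theorem in R\'enyi divergence of order above one requires sub-Gaussian summands (Bobkov, Chistyakov and G\"otze 2019).

Samples from one model can sometimes be turned into samples from another without knowledge of the parameter. Examples are Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005), the exact sequential reproduction of experiments in Li and Liu (2026), and the total variation reductions from particular location families in Lou, Bresler and Pananjady (2024). As we shall see, exact conversion at finite expected cost is impossible on our classes.

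\subsection{Observations}

An additive approximation, such as a Berry--Esseen or total variation bound, gives no information once $\delta$ is below its error. What is needed is a bound on a likelihood ratio. Batch means provide no such bound: if $X$ has no exponential moment then neither has a batch mean, whatever the batch size.

Capping the samples at a fixed level does not help either. It changes the mean slightly, and two iid Gaussian sequences with different means have mutually singular laws. A sequential policy with no indifference zone can run long enough to notice the change. The errors made on successive batches must therefore be relative errors, measured at the true mean, and they must be summable.

\subsection{Our contributions}

{\bf The main result is positive.} Suppose that $EX^2\le v$ with $v$ known. Theorem~\ref{thm:main} gives an algorithm whose output sequence $Y$ satisfies
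\[
(1-\theta)\,G(A)\le P(Y\in A)\le e^{\theta}\,G(A)\qquad\mbox{for every event }A,
\]
where $G$ is the law of iid $\cN(EX,v)$ variables. The long-run expected number of samples per output can be made as close to one as we wish. The number $\theta$ is bounded over all such $X$. For each $X$ it tends to zero as the first batch is lengthened, and it does so uniformly over any class on which $X^2$ is uniformly integrable. The algorithm keeps only sums and sums of squares.

It follows that any policy for Gaussian populations of known variance can be used as a black box (Theorem~\ref{thm:select}). Under a known superquadratic moment bound, a pilot run of $O(\log(1/\delta))$ samples replaces $v$ by nearly the populations' own variances (Theorem~\ref{thm:pilot}).

{\bf The negative results} show that the conditions are sharp on classes of the form $\{Ef(|X|)\le c\}$, with $f$ convex and increasing. A bounded likelihood ratio is attainable at linear cost if and only if $\liminf f(x)/x^2>0$. A ratio arbitrarily close to one is attainable at a bounded cost per output if and only if $f(x)/x^2\to\infty$. A ratio equal to one is never attainable at finite expected cost, however fast $f$ grows.

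Cost always means the expected number of samples. The constants in our proofs are large, and we make no claim about performance at practical sample sizes. Nor do we improve the known optimal coefficient of $\log(1/\delta)$ at a fixed instance. What is new is that one construction serves every policy and every $\delta$.

\subsection{Roadmap}

Section 2 defines converters and proves the negative results. Section 3 describes the algorithm and states its guarantee. Section 4 applies it to selection, and Section 5 concludes. The longer proofs are in the appendix.

\section{The negative results}

Write $\Phi$ for the standard Gaussian distribution function, $\phi_h$ for the $\cN(0,h)$ density, and $G_{m,v}$ for the law of an infinite iid $\cN(m,v)$ sequence. The mean of a distribution $F$ is $m_F$. The Kullback--Leibler distance is $H(F|\tilde F)=\int\log(dF/d\tilde F)\,dF$.

\begin{definition}
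A converter is a randomized algorithm that reads iid samples from an unknown distribution $F$ and emits $Y=(Y_1,Y_2,\ldots)$, with $Y_t$ emitted after an almost surely finite number $\tau_t$ of samples. Its rate at $F$ is $\limsup_{t\to\infty}E_F\tau_t/t$. It has distortion at most $\theta$ on a class $\cL$, for the variance $v>0$, if
\[
P_F(Y\in A)\le e^{\theta}\,G_{m_F,v}(A)
\]
for every $F\in\cL$ and every Borel set $A\subset\mathbb{R}^{\mathbb{N}}$.
\end{definition}

Distortion zero means that $Y$ is exactly Gaussian. Throughout, $f$ is a non-negative, strictly increasing, convex function on $[0,\infty)$, $c>f(0)$, and
\[
\cL_f=\{F: E_Ff(|X|)\le c\},\qquad \ell=\liminf_{x\to\infty}\frac{f(x)}{x^2}.
\]

\begin{theorem}\label{thm:neg}
Suppose that a converter has distortion at most $\theta<\infty$ on $\cL_f$ for the variance $v$. Let $F$ satisfy $\beta:=c-E_Ff(|X|)>0$, and let $\kappa$ be the rate at $F$.
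\begin{enumerate}
\item[(i)] If $\theta=0$, then $E_F\tau_1=\infty$.
\item[(ii)] If $\kappa$ and $\ell$ are finite, then
\begin{equation}\label{eq:neg}
1-\frac{\kappa v\ell}{\beta}\,a^2\le 2e^{\theta}\,\Phi(-a/2)\qquad\mbox{for all }a>0.
\end{equation}
Hence $\ell>0$, and $\theta$ is at least a positive number that depends only on an upper bound for $\kappa v\ell/\beta$.
\item[(iii)] $\kappa\ge \Var_F(X)/v$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) place a small mass far out in the tail, as in Bahadur and Savage (1956) and Glynn and Juneja (2015). Here the perturbation must also respect the moment bound.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:neg}:}
Write $m=m_F$. For $x>m$ and $0<\gamma\le\min(1,\beta/f(x))$, let $\tilde F$ be obtained from $F$ by replacing a sample with $x$ with probability $\gamma$. Then $\tilde F\in\cL_f$, and its mean is $m+\Delta$ with $\Delta=\gamma(x-m)$. Couple the runs under $F$ and $\tilde F$ through these replacements, which are independent of the run under $F$. The first $t$ outputs agree unless one of the first $\tau_t$ samples is replaced. So for every event $A$ determined by $Y_1,\ldots,Y_t$,
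\begin{equation}\label{eq:couple}
|P_F(A)-P_{\tilde F}(A)|\le\gamma E_F\tau_t .
\end{equation}
Let $\bar Y_t$ be the average of these outputs and $A=\{\bar Y_t>m+\Delta/2\}$. Both $P_F(A)$ and $P_{\tilde F}(A^c)$ are at most $e^\theta\Phi(-\Delta\sqrt{t/v}/2)$. Therefore
\begin{equation}\label{eq:two}
1-\gamma E_F\tau_t\le 2e^{\theta}\,\Phi\big(-\Delta\sqrt{t/v}/2\big).
\end{equation}

For (i), take $t=1$ and let $\gamma\to0$ in (\ref{eq:two}). This gives $E_F\tau_1\ge(x-m)/\sqrt{2\pi v}$, and $x$ is arbitrary.

For (ii), let $x\to\infty$ along a sequence on which $f(x)/x^2\to\ell$. Take $\gamma=\min(\beta/f(x),x^{-3/2})$ and $t=\lceil a^2v/\Delta^2\rceil$. Then $t\to\infty$ and $\gamma t\to a^2v\ell/\beta$, so (\ref{eq:two}) gives (\ref{eq:neg}). If $\ell=0$, (\ref{eq:neg}) fails for large $a$. The lower bound on $\theta$ follows by taking $a$ small, since $2\Phi(-a/2)=1-a/\sqrt{2\pi}+O(a^3)$.

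For (iii), we may assume that $F$ is not a point mass. Let $X_B$ be $X$ capped at $\pm B$, with $B$ large, and put $\psi=X_B-EX_B$. For small $s>0$, the distribution $d\tilde F=(1+s\psi)dF$ is in $\cL_f$. Its mean is $m+\Delta$ with $\Delta=sE[X\psi]\ge s\Var(X_B)$, and $H(F|\tilde F)\sim s^2\Var(X_B)/2$ as $s\to0$.

Fix $\rho\in(0,1)$ and let $A_t=\{\bar Y_t\le m+\rho\Delta\}$. Then $P_F(A_t)\to1$ and $P_{\tilde F}(A_t)\le\exp(\theta-t(1-\rho)^2\Delta^2/(2v))$. Lemma 1 of Kaufmann, Capp\'e and Garivier (2016) gives
\[
E_F\tau_t\,H(F|\tilde F)\ge P_F(A_t)\log\frac1{P_{\tilde F}(A_t)}-\log2 .
\]
Divide by $t$. Then let $t\to\infty$, $\rho\to0$, $s\to0$ and $B\to\infty$, in this order. $\Box$

\section{Positive results -- the converter}

Fix $\eta\in(0,1/20]$. From here on, $C_\eta$ denotes a finite constant that depends only on $\eta$ and may change from line to line. We describe the algorithm for $v=1$. In general, divide the samples by $\sqrt v$ and multiply the outputs by $\sqrt v$.

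\subsection{A single batch}

Given $n\ge1$, we first produce one variable that is nearly $\cN(m\sqrt n,1)$, where $m=EX$. The construction rests on three ideas.

First, let $S$ and $Q<1$ be the sum and the sum of squares of a Poisson number of small iid terms. Then $S+Z\sqrt{1-Q}$, with $Z$ standard Gaussian, is close to $\cN(ES,1)$. Completing a variance with independent noise is a familiar device in martingale limit theory (see, e.g., Bolthausen 1982).

Second, if samples with $Q$ near or above one are discarded, then what remains of $S$ has Gaussian tails.

Third, an output far in the tail is very sensitive to the mean. So when the noise is large we keep the noise, discard the samples, and draw a larger number of new ones. This happens rarely and costs little on average. Geometrically growing sample sizes play a similar role in Nacu and Peres (2005).

\medskip
Set $M=\lceil4/\eta\rceil$, $D_0=1-2\eta$, and $D_k=\eta2^{-k}$ for $k\ge1$. For $k\ge0$ set
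\[
T_k=\sum_{j<k}D_j,\quad h_k=\eta(1+2^{-k}),\quad b_k=\frac{D_k}{M},\quad
\nu_k=\frac{n}{(1-3\eta)MD_k},\quad R_k=R+k .
\]
Note that $T_k+D_k+h_k=1$. The constant $R\ge1$ depends only on $\eta$ and is chosen so that
\begin{equation}\label{eq:R}
\sum_{k\ge1}\frac{1}{(1-3\eta)D_k}\sum_{j\ge\lfloor k/2\rfloor}(M+1)e^{-R_j^2/2}\le\eta .
\end{equation}
Let $\chi$ equal one on $[0,1-2\eta]$, equal zero on $[1-\eta,\infty)$, and be linear in between.

\medskip
\noindent{\bf Batch algorithm of size $n$.} Set $W_0=0$. In round $k=0,1,\ldots$:
\begin{enumerate}
\item For each $i\le M$, draw a Poisson$(\nu_k)$ number of fresh samples and multiply each by $\sqrt{(1-3\eta)/\nu_k}$. Let $S_i$ be their sum and $Q_i$ the sum of their squares. Put $Q_i^*=\min(Q_i,1)$.
\item Draw independent standard Gaussians $Z_i,Z_i'$ ($i\le M$) and $Z^*$, and a uniform $U$ on $(0,1)$.
\item The {\em data test} is passed if $U\le\prod_i\chi(Q_i)$. The {\em noise test} is passed if $|W_k|,|Z_1|,\ldots,|Z_M|$ are all at most $R_k$. If both are passed, stop and return
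\[
W_k+\sqrt{b_k}\sum_{i\le M}\Big(S_i+Z_i\sqrt{1-Q_i}\Big)+\sqrt{h_k}\,Z^* .
\]
\item Otherwise go to the next round with
\begin{equation}\label{eq:W}
W_{k+1}=W_k+\sqrt{b_k}\sum_{i\le M}\Big(Z_i'\sqrt{Q_i^*}+Z_i\sqrt{1-Q_i^*}\Big).
\end{equation}
\end{enumerate}
The scaling is chosen so that $\sqrt{b_k}\sum_iES_i=m\sqrt n$ in every round.

\medskip
The error of the algorithm is expressed through
\[
\lambda(n)=E\min\Big(\frac{|X|^3}{\sqrt n},\ \sqrt n\,|X|\Big),\qquad
\omega(n)=E\Big[X^2\min\Big(1,\frac{|X|}{\sqrt n}\Big)\Big].
\]
When $EX^2\le1$, $\omega(n)$ is at most one and decreases to zero. Also $\lambda(an)\le\max(a^{1/2},a^{-1/2})\lambda(n)$ for $a>0$. For $\rho>1$ and $x>0$, summing two geometric series gives
\[
\sum_{j\ge0}\min(x\rho^{-j/2},\rho^{j/2}/x)\le\frac{2\min(1,x)}{1-\rho^{-1/2}} .
\]
Take $x=|X|/\sqrt n$, multiply by $X^2$ and take expectations. We obtain
\begin{equation}\label{eq:sum}
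\sum_{j\ge0}\lambda(\rho^jn)\le\frac{2\,\omega(n)}{1-\rho^{-1/2}} .
\end{equation}
This summability is the reason that a second moment suffices.

\begin{proposition}\label{prop:batch}
Suppose that $EX^2\le1$.
\begin{enumerate}
\item[(i)] The batch algorithm of size $n$ stops almost surely, and uses at most $n(1+8\eta+C_\eta\omega(n))$ samples in expectation.
\item[(ii)] Its output has a density $p_n$ with
\[
\sup_{y\in\mathbb{R}}\left|\frac{p_n(y)}{\phi_1(y-m\sqrt n)}-1\right|\le
e(n):=C_\eta\sum_{k\ge0}(1+k)^5\,2^{-k/2}\lambda(2^kn).
\]
\end{enumerate}
\end{proposition}

\begin{remark}{\em
Since $\lambda(n)\le E|X|^3/\sqrt n$, we have $e(n)\le C_\eta E|X|^3/\sqrt n$. Part (ii) is thus a bound of Berry--Esseen order on the {\em relative} error of the density, valid on the whole real line.}
\end{remark}

\subsection{The infinite sequence}

Fix an integer $n_0\ge1$ and put $n_j=\lceil(1+\eta)^jn_0\rceil$. The converter emits its outputs in batches $j=0,1,\ldots$, and starts a batch only when its first output is requested. For batch $j$, it runs the batch algorithm of size $n_j$ and obtains a value $V$. It then draws iid standard Gaussians $\xi_1,\ldots,\xi_{n_j}$, with average $\bar\xi$, and emits
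\[
V/\sqrt{n_j}+\xi_i-\bar\xi,\qquad i\le n_j .
\]

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1/20]$ there is a constant $C_\eta$ with the following property. Let $v>0$ and $n_0\ge1$, let $F$ be any distribution with $E_FX^2\le v$, and put
\[
\theta_F=C_\eta\,E_F\Big[\frac{X^2}{v}\min\Big(1,\frac{|X|}{\sqrt{n_0v}}\Big)\Big]\le C_\eta .
\]
\begin{enumerate}
\item[(i)] For every Borel set $A\subset\mathbb{R}^{\mathbb{N}}$,
\[
(1-\theta_F)\,G_{m_F,v}(A)\le P_F(Y\in A)\le e^{\theta_F}\,G_{m_F,v}(A).
\]
\item[(ii)] Suppose that $N$ outputs are requested in all, where each request may depend on the earlier outputs and on independent information. Then the expected number of samples read is at most
\[
(1+10\eta+\theta_F)(EN+2n_0).
\]
\item[(iii)] The rate at $F$ is at most $1+10\eta$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Take $v=1$. If $V$ were exactly $\cN(m\sqrt{n_j},1)$, batch $j$ would consist of iid $\cN(m,1)$ variables. By Proposition~\ref{prop:batch}(ii), its actual law lies between $1-e(n_j)$ and $1+e(n_j)$ times that law. The size $n_j$ is within a factor two of $(1+\eta)^jn_0$. So (\ref{eq:sum}) gives, for each $k$,
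\[
\sum_j\lambda(2^kn_j)\le C_\eta\,\omega(2^kn_0)\le C_\eta\,\omega(n_0).
\]
Hence $\sum_je(n_j)\le C_\eta\omega(n_0)$. The batches are independent, so (i) holds for events that depend on finitely many outputs. The monotone class theorem extends it to all Borel sets.

Let $t_j=\sum_{i<j}n_i$. Batch $j$ is started exactly when $N>t_j$, and this event is independent of the randomness used in batch $j$. By Proposition~\ref{prop:batch}(i), the expected number of samples is at most
\[
\sum_jP(N>t_j)\,n_j\,\big(1+8\eta+C_\eta\omega(n_j)\big).
\]
Since $n_j\le\eta t_j+n_0+1$, we have $\sum_{j:\,t_j<N}n_j\le(1+\eta)N+2n_0$. Also $(1+8\eta)(1+\eta)\le1+10\eta$. Part (ii) now follows from $\omega(n_j)\le\omega(n_0)$, and part (iii) from $\omega(n_j)\to0$. $\Box$

\medskip
If $\ell>0$, then $\bar v:=\sup_{F\in\cL_f}E_FX^2$ is finite. If $\ell=\infty$, then $X^2$ is uniformly integrable over $\cL_f$, so that $\sup_{F\in\cL_f}\theta_F\to0$ as $n_0\to\infty$. Combining Theorem~\ref{thm:main} with Theorem~\ref{thm:neg}, applied at the point mass at zero, gives the following classification.

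\begin{corollary}\label{cor:class}
On the class $\cL_f$:
\begin{enumerate}
\item[(i)] A converter with finite distortion and finite rates exists, for some variance, if and only if $\liminf_{x\to\infty} f(x)/x^2>0$.
\item[(ii)] Converters with arbitrarily small distortion, a common variance and uniformly bounded rates exist if and only if $f(x)/x^2\to\infty$.
\item[(iii)] No converter has distortion zero and finite rates.
\end{enumerate}
In (i) and (ii), the variance can be taken to be $\bar v$, with all rates below any given number greater than one.
\end{corollary}

For $f(x)=x^2$ and $c=v$, Theorem~\ref{thm:neg}(iii) shows that the worst-case rate cannot be brought below one.

\section{Sequential selection with any Gaussian policy}

We use the terminology of Glynn and Juneja (2015). A policy is $\cP(\epsilon,\delta)$ on a class if $P(FS)\le\delta$ whenever the populations lie in the class and the best mean exceeds the others by more than $\epsilon$. A family of policies is $\cP_a(\epsilon)$ if $\limsup_{\delta\to0}P(FS)/\delta\le1$ at each such instance. We allow $\epsilon=0$.

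\subsection{A known moment bound}

Let $\pi$ be any policy for $d$ Gaussian populations with known variances $v_1,\ldots,v_d$. The {\em converted policy} runs an independent converter on each population and feeds the outputs to $\pi$. Let $N$ be the number of observations that $\pi$ requests, and $\tau$ the number of samples actually generated. We write $P_G$ and $E_G$ for probability and expectation when $\pi$ acts directly on the populations $\cN(EX(i),v_i)$.

\begin{theorem}\label{thm:select}
Suppose that $X(i)$ has distribution $F_i$, with $EX(i)^2\le v_i$. Put $\Theta=\sum_i\theta_{F_i}\le dC_\eta$. For every policy $\pi$, the converted policy satisfies
\begin{equation}\label{eq:select}
P(FS)\le e^{\Theta}P_G(FS),\qquad
E\tau\le(1+10\eta+\Theta)\big(e^{\Theta}E_GN+2dn_0\big).
\end{equation}
In particular, suppose that $f(x)/x^2\to\infty$, take all $v_i=\bar v$, and let $\zeta\in(0,1)$. Then $\eta$ and $n_0$ can be chosen so that, for every $\pi$ and all populations in $\cL_f$,
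\begin{equation}\label{eq:select2}
P(FS)\le(1+\zeta)P_G(FS),\qquad E\tau\le(1+\zeta)E_GN+C,
\end{equation}
where $C$ depends only on $f$, $c$, $d$ and $\zeta$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:select}:}
The $d$ output sequences are independent. By Theorem~\ref{thm:main}(i), their joint law is at most $e^\Theta$ times the Gaussian law. So the expectation of any non-negative function of the run of $\pi$ grows by a factor of at most $e^\Theta$. Apply this to the indicator of false selection and to $N$, and sum Theorem~\ref{thm:main}(ii) over the populations. This proves (\ref{eq:select}). For (\ref{eq:select2}), choose $\eta$ small, and then $n_0$ so large that $\Theta$ is small uniformly over $\cL_f$. $\Box$

\begin{remark}{\em
Suppose that only $EX(i)^2\le v$ is known, and let $\pi_\delta$ be $\cP(\epsilon,\delta)$ for Gaussian populations of variance $v$. Choose $n_0=n_0(\delta)\to\infty$ with $n_0=o(\log(1/\delta))$. Then $\Theta\to0$ at each instance. The converted family is therefore $\cP_a(\epsilon)$, and
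\[
E\tau\le(1+10\eta+o(1))E_GN+o(\log(1/\delta)).
\]
Running the Gaussian policy at level $\delta e^{-dC_\eta}$ instead gives a $\cP(\epsilon,\delta)$ policy.}
\end{remark}

\begin{remark}{\em
If $E|X(i)|^\alpha\le c$ with $2<\alpha\le3$, and all $v_i=v$, then $\Theta\le dC_\eta c\,v^{-\alpha/2}n_0^{1-\alpha/2}$. The additive constant in (\ref{eq:select2}) is then polynomial in $d$. Because it does not depend on the policy, the gaps or $\delta$, Gaussian bounds carry over with their dependence on the gaps and on $\delta$ intact.}
\end{remark}

\subsection{Using the populations' own variances}

The bound $\bar v$ may be much larger than the variances $\sigma_i^2=\Var(X(i))$. A pilot run removes this loss. Suppose that for each vector of positive variances ${\bf v}$ and each $\delta$ we are given a policy $\pi({\bf v},\delta)$ that is $\cP(\epsilon,\delta)$ for Gaussian populations with those variances. Let $N({\bf m},{\bf v},\delta)$ be its expected sample size when the vector of means is ${\bf m}$. Write $\bar{\bf v}=(\bar v,\ldots,\bar v)$.

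\begin{theorem}\label{thm:pilot}
Suppose that $f(x)/x^2\to\infty$, and let $\zeta,\delta\in(0,1)$. There is a $\cP(\epsilon,\delta)$ policy on $\cL_f$ that satisfies, at every instance with means ${\bf m}$ and variances $\sigma_i^2$,
\[
E\tau\le(1+\zeta)\sup_{{\bf v}:\ \sigma_i^2<v_i\le\sigma_i^2+\zeta}N\big({\bf m},{\bf v},(1-\zeta)\delta\big)
+\zeta\delta\,N\big({\bf m},\bar{\bf v},\zeta\delta/4\big)+C\log(2/\delta),
\]
where $C$ depends only on $f$, $c$, $d$ and $\zeta$.
\end{theorem}

The second term pays for a misleading pilot run. The third does not depend on the means. It is therefore negligible, uniformly in $\delta\le1/4$, when the gap $\Delta$ between the two best means is small and the first term is of order $\Delta^{-2}\log(1/\delta)$.

\section{Conclusions}

We asked how much must be known about simulation output before it may be treated as Gaussian. For classes defined by a convex moment bound, the threshold is the second moment. With a second moment bound, iid samples can be converted, almost one for one, into a sequence whose likelihood ratio against the Gaussian law with the true mean is bounded. With any superquadratic bound, the ratio can be made nearly one. Below the second moment no such conversion has linear cost, and exact conversion always has infinite expected cost. We have not treated common random numbers or dependent output, and the best trade-off among rate, distortion and first batch size remains open.

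\section{Appendix: Proofs}

The first two lemmas concern one of the $M$ groups of samples in one round. Let $EX^2\le1$ and $\nu>0$. Let $(t_j)$ be the points of a Poisson process of rate $\nu$ on $[0,1]$. Give them iid marks $\zeta_j$, each distributed as $\zeta=X\sqrt{(1-3\eta)/\nu}$. (The tolerance $\zeta$ of Section 4 reappears only in the last proof.) Put
\[
\bar S_t=\sum_{t_j\le t}\zeta_j-t\nu E\zeta,\qquad Q_t=\sum_{t_j\le t}\zeta_j^2,
\]
and write $\bar S$ and $Q$ for their values at $t=1$. Then
\begin{equation}\label{eq:basic}
EQ=\nu E\zeta^2\le1-3\eta,\qquad \nu E\min(|\zeta|^3,|\zeta|)\le\lambda(\nu).
\end{equation}
Any expression that contains the factor $\chi(q)$ is taken to be zero when $q\ge1-\eta$.

\begin{lemma}\label{lem:mgf}
For all real $a$ and all $t\in[0,1]$,
\[
E\exp\big(a\bar S_t-a^2Q_t/6\big)\le e^{(1-3\eta)a^2/3},\qquad
E\big[\chi(Q)e^{a\bar S}\big]\le e^{(1-\eta)a^2/2}.
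\]
Moreover, $P(Q>1-2\eta)\le\lambda(\nu)/\eta^2$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:mgf}:}
We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It holds for all real $x$, because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$. The first expectation equals
\[
\exp\Big(t\nu E\big[e^{a\zeta-a^2\zeta^2/6}-1-a\zeta\big]\Big)\le\exp\big(a^2\nu E\zeta^2/3\big).
\]
The second bound follows from the first, since $\chi(Q)\le\exp(a^2(1-\eta-Q)/6)$.

For the last bound, the probability that some mark has $|\zeta_j|>1$ is at most $\nu P(|\zeta|>1)$. The sum of the squares of the other marks has mean at most $1-3\eta$ and variance $\nu E[\zeta^4;|\zeta|\le1]$. Apply Chebyshev's inequality and (\ref{eq:basic}). $\Box$

\medskip
The next lemma compares $\bar S$ with a Gaussian variable of variance $Q$. It is a form of the replacement argument of Lindeberg (1922), with an exponential weight that has a free parameter $u$.

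\begin{lemma}\label{lem:swap}
Let $h\in[\eta,1]$ and $b\in(0,1]$, and let $x,z,u$ be real. Then
\begin{align*}
&\Big|E\,\chi(Q)\Big[\phi_h\big(x-\sqrt b\,(\bar S+z\sqrt{1-Q})\big)-\phi_{h+bQ}\big(x-\sqrt b\,z\sqrt{1-Q}\big)\Big]\Big|\\
&\qquad\le C_\eta\sqrt b\,\lambda(\nu)(1+|z|)(1+|u|)^4
\exp\Big(-ux+\frac{hu^2}{2}+bu^2+\sqrt b\,|u|(1+|z|)\Big).
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:swap}:}
For $q,r\ge0$ and real $s$, define
\[
g(q,r,s)=\chi(q)\,\phi_{h+br}\big(x-\sqrt b\,(s+z\sqrt{1-q})\big).
\]
Subscripts on $g$ denote partial derivatives. The heat equation gives $g_r=g_{ss}/2$. With $Q_t'=Q-Q_t$, we must bound the expected change of $g(Q,Q_t',\bar S_t)$ between $t=0$ and $t=1$.

Between Poisson points, this function of $t$ has derivative $-\nu(E\zeta)g_s$. At $t_j$, its second argument falls by $\zeta_j^2$ and its third changes by $\zeta_j$. By the Mecke formula (Last and Penrose 2017, Theorem 4.1), the expectation of a sum over the points of a Poisson process is the integral, against the intensity, of the expected summand with one point added. Both $g$ and $g_s$ are bounded, so the expected change equals $\nu\int_0^1EJ_t\,dt$, where
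\[
J_t=g(Q+\zeta^2,Q_t',\bar S_t+\zeta)-g(Q+\zeta^2,Q_t'+\zeta^2,\bar S_t)-\zeta\,g_s(Q,Q_t',\bar S_t)
\]
and $\zeta$ is an independent mark.

If $|\zeta|>1$, the first two terms vanish and $|J_t|=|\zeta||g_s|$. If $|\zeta|\le1$, expand the first two terms about $(Q+\zeta^2,Q_t',\bar S_t)$. The terms in $\zeta^2$ cancel by the heat equation, and
\[
|J_t|\le\tfrac16|\zeta|^3\sup|g_{sss}|+\tfrac18\zeta^4\sup|g_{ssss}|+|\zeta|^3\sup|g_{sq}| .
\]
The last term accounts for changing the first argument of $g_s$ from $Q+\zeta^2$ to $Q$. (The function $g_s$ is Lipschitz in $q$, and $g_{sq}$ is its almost everywhere derivative.) In both cases, the derivatives are evaluated at points with $|s-\bar S_t|\le1$ and $r\le q-Q_t$. They vanish unless $q\le1-\eta$, so we may assume that $r\le1-Q_t$.

Shifting the contour in the Fourier representation of the Gaussian density gives, for $\sigma^2\ge\eta$ and $j\le4$,
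\[
|\phi^{(j)}_{\sigma^2}(y)|=\frac1{2\pi}\Big|\int(u+iw)^je^{-(u+iw)y+\sigma^2(u+iw)^2/2}\,dw\Big|
\le C_\eta(1+|u|)^je^{-uy+\sigma^2u^2/2}.
\]
Each derivative of $g$ above includes at least one differentiation in $s$, and so carries a factor $\sqrt b$. The derivatives of $\chi(q)$ and $\sqrt{1-q}$ are bounded by $C_\eta$ on $[0,1-\eta]$. With $a=u\sqrt b$, we conclude that
\begin{align*}
|J_t|\le{}& C_\eta\sqrt b\,(1+|z|)(1+|u|)^4\min(|\zeta|^3,|\zeta|)\\
&\times\exp\big(-ux+hu^2/2+|a|(1+|z|)\big)\exp\big(a\bar S_t+a^2(1-Q_t)/2\big).
\end{align*}
The last exponential is independent of $\zeta$. By Lemma~\ref{lem:mgf}, its expectation is at most $e^{a^2/2+a^2/3}\le e^{bu^2}$. Now use (\ref{eq:basic}). $\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:batch}:}
Generate the variables of all rounds in advance, and define every $W_k$ by (\ref{eq:W}), whether or not the algorithm has stopped. Given the earlier rounds and the samples of round $k$, the increment $W_{k+1}-W_k$ is $\cN(0,D_k)$. It is therefore independent of the earlier rounds, and $W_k$ is $\cN(0,T_k)$. Let $K$ be the first round in which both tests are passed.

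\smallskip
{\em Cost.} The noise test fails in round $j$ with probability at most $(M+1)e^{-R_j^2/2}$. The data tests of different rounds are independent. By Lemma~\ref{lem:mgf}, the one in round $j$ fails with probability at most $M\lambda(\nu_j)/\eta^2$. The ratio $\nu_j/(2^jn)$ is bounded above and below by positive constants that depend only on $\eta$, so
\begin{equation}\label{eq:nu}
\lambda(\nu_j)\le C_\eta\lambda(2^jn).
\end{equation}
By (\ref{eq:sum}), the failure probabilities of the data tests have a sum $\Pi\le C_\eta\omega(n)\le C_\eta$.

If $K\ge k\ge1$, then each of the $c_k=\lceil k/2\rceil$ rounds $\lfloor k/2\rfloor,\ldots,k-1$ fails a test. Either one of them fails the noise test, or all of them fail the data test. By the inequality of arithmetic and geometric means,
\[
P(K\ge k)\le\sum_{j\ge\lfloor k/2\rfloor}(M+1)e^{-R_j^2/2}+(\Pi/c_k)^{c_k}.
\]
In particular $K<\infty$ almost surely.

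The number of samples in round $k$ is independent of $\{K\ge k\}$ and has mean $n/((1-3\eta)D_k)$. Round zero therefore costs at most $n/(1-5\eta)\le(1+7\eta)n$. By (\ref{eq:R}), the later rounds together cost at most
\[
\eta n+C_\eta n\sum_{k\ge1}2^k(\Pi/c_k)^{c_k}\le\eta n+C_\eta n\,\Pi ,
\]
where we took out one factor $\Pi$ and used $\Pi\le C_\eta$ in the remaining convergent series. This proves (i).

\smallskip
{\em An exactly Gaussian comparison.} The event $\{K=k\}$ and the variable $W_{k+1}$ are determined by rounds $0,\ldots,k$. The sum of the later increments is independent of these rounds and is $\cN(0,h_k-\eta)$. So adding fresh $\cN(0,h_K)$ noise to $W_{K+1}$ gives the same law as adding fresh $\cN(0,\eta)$ noise to $\lim_kW_k$. That law is $\cN(0,1)$.

Fix $y$ and put $u=y-m\sqrt n$. In round $k$, write
\[
V_i=S_i-ES_i+Z_i\sqrt{1-Q_i^*},\qquad \tilde V_i=Z_i'\sqrt{Q_i^*}+Z_i\sqrt{1-Q_i^*},
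\]
and
\[
I_k=I(K\ge k,\ |W_k|\le R_k)\prod_{i\le M}\chi(Q_i)\,I(|Z_i|\le R_k).
\]
Integrating out $U$ and the final noise, we get
\begin{align}
p_n(y)&=\sum_{k\ge0}E\Big[I_k\,\phi_{h_k}\Big(u-W_k-\sqrt{b_k}\sum_iV_i\Big)\Big],\label{eq:real}\\
\phi_1(u)&=\sum_{k\ge0}E\Big[I_k\,\phi_{h_k}\Big(u-W_k-\sqrt{b_k}\sum_i\tilde V_i\Big)\Big].\label{eq:ideal}
\end{align}

\smallskip
{\em Comparing the two sums.} Let $\Delta_k$ be the difference between the $k$th terms of (\ref{eq:real}) and (\ref{eq:ideal}). Replace $V_i$ by $\tilde V_i$, one $i$ at a time. At step $i$, condition on the earlier rounds, on the other groups of round $k$, and on $Z_i$. Apply Lemma~\ref{lem:swap} with the present $u$, with $z=Z_i$, and with
\[
x=u-W_k-\sqrt{b_k}\sum_{j\ne i}V_j^\circ ,
\]
where each $V_j^\circ$ is $V_j$ or $\tilde V_j$. The resulting bound is non-negative, so we may drop the condition $K\ge k$.

The expectation of $e^{-ux}$, with the remaining weights, then factorizes. For $a=u\sqrt{b_k}$ and either choice of $V_j^\circ$,
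\[
E\big[\chi(Q_j)I(|Z_j|\le R_k)\,e^{aV_j^\circ}\big]\le\exp\big(|a|R_k+(1-\eta)a^2/2\big).
\]
For $V_j$ this follows from Lemma~\ref{lem:mgf}. For $\tilde V_j$ it follows by integrating over $Z_j'$, since $Q_j\le1-\eta$ when $\chi(Q_j)>0$. Also
\[
E\big[e^{uW_k};\,|W_k|\le R_k\big]\le\min\big(e^{T_ku^2/2},\,e^{R_k|u|}\big).
\]

Apart from this last factor, the coefficient of $u^2$ in the exponent is at most
\[
-1+\frac{h_k}2+b_k+\frac{(1-\eta)D_k}{2}\le-\frac12-\frac{T_k}2-\frac{\eta D_k}{4},
\]
because $b_k\le\eta D_k/4$ and $T_k+D_k+h_k=1$. (This is why each round is divided into $M$ groups.) The coefficient of $|u|$ is at most $\sqrt{b_k}(1+MR_k)\le2R_k\sqrt{MD_k}$. Summing over the $M$ steps gives
\[
|\Delta_k|\le C_\eta\,2^{-k/2}\lambda(\nu_k)\,R_k\,B_k(u)\,\phi_1(u),
\]
where
\[
B_k(u)=(1+|u|)^4\exp\Big(2R_k\sqrt{MD_k}\,|u|-\frac{\eta D_ku^2}{4}\Big)\min\Big(1,\ e^{R_k|u|-T_ku^2/2}\Big).
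\]

It remains to bound $B_k$ uniformly in $u$. For $k=0$, the negative quadratic term gives $B_0(u)\le C_\eta$. For $k\ge1$, we have $T_k\ge1/2$ and $MD_k\le5\cdot2^{-k}$. There are two cases.
\begin{itemize}
\item If $|u|>40R_k$, the total exponent is at most $5R_k|u|-u^2/4\le-u^2/8$. So $B_k(u)$ is bounded by an absolute constant.
\item If $|u|\le40R_k$, the exponent is at most $80\sqrt5\,R_k^2\,2^{-k/2}\le C_\eta$. So $B_k(u)\le C_\eta(1+k)^4$.
\end{itemize}
Summing over $k$ and using (\ref{eq:nu}) proves (ii). $\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:pilot}:}
Here $\zeta$ is again the tolerance in the statement, and constants $C$ depend only on $f,c,d,\zeta$.

Since $X^2$ is uniformly integrable over $\cL_f$, capping at a large fixed level $\pm B$ changes the first two moments by a uniformly small amount. Draw $C\log(2/\delta)$ capped samples from each population, and let $z_i$ and $\hat\sigma_i^2$ be their mean and variance. By Hoeffding's inequality, $B$ and $C$ can be chosen so that the event
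\[
{\cal E}=\big\{(z_i-EX(i))^2\le\zeta/8\ \mbox{ and }\ |\hat\sigma_i^2-\sigma_i^2|\le\zeta/8\ \mbox{ for all }i\big\}
\]
has probability at least $1-\zeta^2\delta/20$. Let $v_i$ be $\hat\sigma_i^2+\zeta/2$, rounded up to a multiple of $\zeta/4$. On ${\cal E}$,
\[
E(X(i)-z_i)^2\le v_i,\qquad \sigma_i^2+3\zeta/8\le v_i\le\sigma_i^2+\zeta ,
\]
where $z_i$ is held fixed in the expectation.

Now run two procedures on fresh, independent samples. The {\em main} procedure converts $X(i)-z_i$ at variance $v_i$, adds $z_i$ back, and feeds the results to $\pi({\bf v},(1-\zeta)\delta)$. The {\em backup} procedure is the converted version of $\pi(\bar{\bf v},\zeta\delta/4)$.

Because $|z_i|\le B$ and $v_i\ge\zeta/2$, the variables $(X(i)-z_i)^2/v_i$ are uniformly integrable over the class and over the pilot outcomes. By (\ref{eq:select}), we can therefore choose $\eta$ and $n_0$ so that (\ref{eq:select2}) holds with $\zeta/4$ in place of $\zeta$. It holds for the backup, and for the main procedure given any pilot outcome in ${\cal E}$.

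Give the backup one sample after every $\lceil4/\zeta\rceil$ samples of the main procedure, and adopt the decision of whichever stops first. The probability of false selection is at most
\[
(1+\zeta/4)(1-\zeta)\delta+(1+\zeta/4)\zeta\delta/4+\zeta^2\delta/20\le\delta .
\]
The number of samples after the pilot is at most $(1+\zeta/4)\tau_{\rm main}+1$, and also at most $(6/\zeta)(\tau_{\rm backup}+1)$. Use the first bound on ${\cal E}$ and the second on its complement, which is independent of the backup. Since $(1+\zeta/4)^2\le1+\zeta$ and $(\zeta^2\delta/20)(6/\zeta)(1+\zeta/4)\le\zeta\delta$, the stated bound follows. $\Box$

\section*{REFERENCES}
\begin{hangref}
\item Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In {\em Algorithmic Learning Theory}, PMLR 117. arXiv:1908.09094.

\item Aronow, P. M., Kallus, N., and Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

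\item Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. {\em The Annals of Mathematical Statistics}, 27, 1115--1122.

\item Bechhofer, R. E. 1954. A single-sample multiple decision procedure for ranking means of normal populations with known variances. {\em The Annals of Mathematical Statistics}, 25, 16--39.

\item Bobkov, S. G., Chistyakov, G. P., and G\"otze, F. 2019. R\'enyi divergence and the central limit theorem. {\em The Annals of Probability}, 47, 270--323.

\item Bolthausen, E. 1982. Exact convergence rates in some martingale central limit theorems. {\em The Annals of Probability}, 10, 672--688.

\item Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. 2013. Bandits with heavy tail. {\em IEEE Transactions on Information Theory}, 59, 7711--7717.

\item Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1148--1185.

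\item Cho, B. M., and Kallus, N. 2026. Exploration in the limit. arXiv:2601.00084.

\item Degenne, R., and Serr\'e, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

\item Delyon, B. 2009. Exponential inequalities for sums of weakly dependent variables. {\em Electronic Journal of Probability}, 14, 752--779.

\item Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. {\em The Annals of Statistics}, 44, 2695--2725.

\item Frazier, P. I. 2014. A fully sequential elimination procedure for indifference-zone ranking and selection with tight bounds on probability of correct selection. {\em Operations Research}, 62, 926--942.

\item Garivier, A., and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In {\em Conference on Learning Theory}, 998--1027.

\item Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564 (revised version).

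\item Jing, B.-Y., Shao, Q.-M., and Wang, Q. 2003. Self-normalized Cram\'er-type large deviations for independent random variables. {\em The Annals of Probability}, 31, 2167--2215.

\item Kaufmann, E., Capp\'e, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. {\em Journal of Machine Learning Research}, 17, 1--42.

\item Keane, M. S., and O'Brien, G. L. 1994. A Bernoulli factory. {\em ACM Transactions on Modeling and Computer Simulation}, 4, 213--219.

\item Kim, S.-H., and Nelson, B. L. 2001. A fully sequential procedure for indifference-zone selection in simulation. {\em ACM Transactions on Modeling and Computer Simulation}, 11, 251--273.

\item Kim, S.-H., and Nelson, B. L. 2006. On the asymptotic validity of fully sequential selection procedures for steady-state simulation. {\em Operations Research}, 54, 475--488.

\item Koml\'os, J., Major, P., and Tusn\'ady, G. 1976. An approximation of partial sums of independent RV's, and the sample DF. II. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 34, 33--58.

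\item Last, G., and Penrose, M. 2017. {\em Lectures on the Poisson Process}. Cambridge University Press.

\item Li, Z., and Liu, T. 2026. Ranking experiments under sequential sampling. arXiv:2608.19897.

\item Lindeberg, J. W. 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\em Mathematische Zeitschrift}, 15, 211--225.

\item Lou, M., Bresler, G., and Pananjady, A. 2024. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

\item Martinez-Taboada, D., and Ramdas, A. 2026. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

\item Nacu, \c{S}., and Peres, Y. 2005. Fast simulation of new coins from old. {\em The Annals of Applied Probability}, 15, 93--115.

\item Paulson, E. 1964. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. {\em The Annals of Mathematical Statistics}, 35, 174--180.

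\item Strassen, V. 1964. An invariance principle for the law of the iterated logarithm. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 3, 211--226.

\item Yao, J., Zhao, J., and Zhou, X. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
\end{hangref}

\end{document}
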